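\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ld}{\mathcal{L}_2}
\newcommand{\Lde}{\mathcal{L}_{2e}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Koo}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ha}{\hat{\alpha}_r}
\newcommand{\ol}{\overline}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} -}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A direct proof that finite incremental $\Ld$-gain implies incremental
stability for uniformly observable and uniformly reachable systems}
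\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the passage from input-output to state-space incremental
stability. A theorem of Waitman, Massioni, Bako, Scorletti and Fromion concerns
time-invariant nonlinear systems that have finite incremental $\Ld$-gain, are
uniformly reachable, and are uniformly observable for a class of
square-integrable inputs. It states that they are incrementally asymptotically
stable for that class, and exponentially so when the reachability and
observability bounds are quadratic. We give a short proof with explicit
estimates, based on a concatenation of inputs and a telescoping sum. It needs
neither dissipativity theory nor any lemma on comparison functions.

In the last part, we derive the same authors' three linear matrix inequality
(LMI) criteria for piecewise-affine systems from a single differential
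inequality. The argument covers all Carath\'eodory trajectories, whether or not
switching times accumulate. Filippov sliding motions remain excluded.
\end{abstract}

\section{Introduction}

Incremental stability compares the trajectories of a system two at a time. In
input-output terms, it bounds the distance between two outputs by the distance
between the inputs that produce them~\cite{Zames}. In state-space terms, it asks
that two motions with a common input approach each other, uniformly in the
input~\cite{Angeli}. Since the first property does not mention the state,
observability and reachability are needed to pass to the second.

For the stability of an equilibrium, this passage goes back to
Willems~\cite{Willems71}; see also~\cite{HillMoylan,Vidyasagar}. Incremental
versions were developed by Fromion, Monaco and Normand-Cyrot~\cite{FMN} and by
Fromion~\cite{Fromion97}. Building on the latter work, Waitman, Massioni, Bako,
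Scorletti and Fromion~\cite[Theorem~5.9]{W} showed that finite incremental
$\Ld$-gain, uniform observability and uniform reachability give one $\KL$
estimate for all initial states and all inputs of a given class. The estimate is
exponential when the observability and reachability bounds are quadratic.

Their proof has three stages. A storage function is first obtained from the
theory of dissipative systems~\cite{Willems72}, through two quoted theorems. Four
lemmas, the last adapted from~\cite{Doban}, then show that this function is
contracted over each observation window by a nonlinear map. Finally, a
proposition resting on a lemma from~\cite{Kellett} bounds the iterates of this
map by a $\KL$ function. We know of no simpler published proof of the theorem in
this form.

The same article gives three LMI criteria for the incremental $\Ld$-gain and the
incremental exponential stability of piecewise-affine (PWA)
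systems~\cite[Theorems~3.3, 3.5 and~3.8]{W}. They bring the piecewise-quadratic
functions of Johansson and Rantzer~\cite{JR} to a problem studied
in~\cite{RS}, and the gain criterion was later extended to piecewise-polynomial
functions~\cite{W19}. The proofs in~\cite{W} integrate from one switching time to
the next, and assume that these times do not accumulate.

This paper has two purposes. The main one is to prove~\cite[Theorem~5.9]{W}
directly from the definitions. We follow one scalar quantity, the energy left in
the difference of two outputs. If two states are far apart at time $t$, then every
observation window starting before $t$ uses up a definite amount of this energy,
and counting the windows gives the $\KL$ estimate in closed form. The second
purpose is to obtain the three LMI criteria from one computation.

The ingredients are classical. Prefixing an input that steers the system to a
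given state, and then examining the tail of the output energy, is the method
of~\cite{Willems71,Vidyasagar}. The resulting two-sided bound is the counterpart,
along a pair of trajectories, of the bounds on storage functions
in~\cite{Fromion97,W}. Deducing uniform decay from a stability bound and an
integral bound is an idea associated with Datko~\cite{Datko}, and developed for
nonlinear systems by Teel, Panteley and Lor\'ia~\cite{TPL}. Our contribution is to
show that these ideas, combined, replace all three stages above. No result from
the cited works is used in our proofs.

Section~\ref{se:def} fixes the stability notions. Section~\ref{se:main} proves the
main theorem, and Section~\ref{se:pwa}, which is independent of it, treats PWA
systems.

\subsection*{Notation}

We write $\R_+=[0,\infty)$ and $\norm{\cdot}$ for the Euclidean norm. The spaces of
square-integrable and locally square-integrable vector functions on $\R_+$ are
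$\Ld$, with norm $\norm{\cdot}_2$, and $\Lde$. The class $\Koo$ consists of the
increasing homeomorphisms of $\R_+$, so it is closed under composition and
inversion. A continuous $\beta:\R_+^2\to\R_+$ is of class $\KL$ if each
$\beta(\cdot,t)$ is strictly increasing and vanishes at $0$, and each
$\beta(r,\cdot)$ decreases to $0$. The symbol $\succeq$ is the semidefinite order,
$\bullet$ marks a block determined by symmetry, and $\col$ stacks its arguments
vertically.

\section{Incremental stability notions}
\label{se:def}

Consider the time-invariant system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),
\end{equation}
with $x(t)\in X\subseteq\R^n$, $u(t)\in\R^p$ and $y(t)\in\R^m$. As in~\cite{W}, $f$
and $h$ are Lipschitz continuous, and each initial state in $X$ and input in $\Lde$
determine a trajectory that stays in $X$ for all $t\ge0$. We fix a base state
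$x_0\in X$ and write $\Sigma(u)$ for the output produced from $x_0$ by $u$. For two
trajectories $x,\tx$ with arbitrary initial states, $y,\ty$ denote their outputs and
\[
\delta(t):=\norm{x(t)-\tx(t)}.
\]

\begin{definition}[Incremental $\Ld$-gain]
The system has incremental $\Ld$-gain at most $\eta$ from $x_0$ if
\begin{equation}\label{eq:gain}
\norm{\Sigma(u)-\Sigma(\tu)}_2\le\eta\norm{u-\tu}_2
\qquad\text{for all }u,\tu\in\Ld .
\end{equation}
It is $\Ld$-gain stable if, for some $\gamma$, the outputs produced from the origin
satisfy $\norm{y}_2\le\gamma\norm{u}_2$ for all $u\in\Ld$.
\end{definition}

In~\cite{W}, incremental $\Ld$-gain stability means both properties together. The
main theorem needs only~\eqref{eq:gain}.

\begin{definition}[Incremental asymptotic and exponential stability]
The system is incrementally asymptotically stable with respect to a class of
inputs $\U$ if there is $\beta\in\KL$ such that $\delta(t)\le\beta(\delta(0),t)$ for
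all $t\ge0$ and all pairs of trajectories with a common input in $\U$. The
stability is exponential if one can take $\beta(r,t)=de^{-\lambda t}r$ with
$d,\lambda>0$.
\end{definition}

\section{From incremental $\Ld$-gain to incremental asymptotic stability}
\label{se:main}

\subsection{Observability and reachability}

The hypotheses on the realization are those of~\cite[Definitions~5.1 and~5.2]{W}.

\begin{definition}[Uniform and quadratic observability]
The system is uniformly observable with respect to $\U\subseteq\Ld$ if there are
$T_o\ge0$ and $\alpha_o\in\Koo$ such that every pair of trajectories with a common
input in $\U$ satisfies
\begin{equation}\label{eq:obs}
\int_s^{s+T_o}\norm{y(\tau)-\ty(\tau)}^2\,d\tau\ge\alpha_o(\delta(s))
\qquad\text{for all }s\ge0 .
\end{equation}
It is quadratically observable if $\alpha_o(r)=\sigma_or^2$ with $\sigma_o>0$.
\end{definition}

In~\cite[Theorem~5.9]{W} this inequality is assumed for all pairs of states of
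$\R^n$ at time $s$, which includes the pairs above.

\begin{definition}[Uniform and quadratic reachability]
The system is uniformly reachable from $x_0$ if there are $T_r\ge0$ and
$\alpha_r\in\Koo$ such that any $\xi,\tilde\xi\in X$ can be reached from $x_0$ in
time $T_r$ by respective inputs $v,\tilde v\in\Ld$ with
\begin{equation}\label{eq:reach}
\int_0^{T_r}\norm{v(\tau)-\tilde v(\tau)}^2\,d\tau
\le\alpha_r(\norm{\xi-\tilde\xi}).
\end{equation}
It is quadratically reachable if $\alpha_r(r)=\sigma_rr^2$ with $\sigma_r>0$.
\end{definition}

Enlarging $\eta$ or $T_o$ preserves~\eqref{eq:gain} and~\eqref{eq:obs}, so in this
section we take both to be positive.

\subsection{Main result}

We can now state~\cite[Theorem~5.9]{W}, with explicit estimates added.

\begin{theorem}\label{th:main}
Let system~\eqref{eq:sys} have incremental $\Ld$-gain at most $\eta$ from $x_0$, be
uniformly reachable from $x_0$, and be uniformly observable with respect to
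$\U\subseteq\Ld$. Then it is incrementally asymptotically stable with respect to
$\U$. More precisely, put $\ha:=\eta^2\alpha_r$ and
$\psi:=\alpha_o\circ\ha^{-1}\circ\alpha_o\in\Koo$. Any two trajectories with a common
input in $\U$ satisfy
\begin{equation}\label{eq:KL}
\delta(t)\le\psi^{-1}\!\left(\frac{2\,\ha(\delta(0))}{1+t/T_o}\right)
\qquad\text{for all }t\ge0 .
\end{equation}
If the observability and the reachability are quadratic, then the stability is
exponential: with $\mu:=\sigma_o/(\eta^2\sigma_r)$,
\begin{equation}\label{eq:exp}
\delta(t)\le\sqrt{e^{\mu}/\mu}\;e^{-\mu t/(2T_o)}\,\delta(0)
\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix two trajectories with a common input $u\in\U$, and define the nonincreasing
function
\[
E(s):=\int_s^\infty\norm{y(\tau)-\ty(\tau)}^2\,d\tau .
\]

\step{Energy bounds}
Given $s\ge0$, choose $v,\tilde v$ as in~\eqref{eq:reach} for the states
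$x(s),\tx(s)$. Let $w,\tilde w\in\Ld$ equal $v,\tilde v$ on $[0,T_r)$, and let both
equal $u(\tau-T_r+s)$ at times $\tau\ge T_r$. By time invariance, the outputs
$\Sigma(w),\Sigma(\tilde w)$ after time $T_r$ reproduce $y,\ty$ after time $s$.
Hence~\eqref{eq:gain} and~\eqref{eq:reach} give
\begin{equation}\label{eq:up}
E(s)\le\norm{\Sigma(w)-\Sigma(\tilde w)}_2^2
\le\eta^2\norm{w-\tilde w}_2^2\le\ha(\delta(s)).
\end{equation}
In particular $E$ is finite, and~\eqref{eq:obs} reads
\begin{equation}\label{eq:low}
\alpha_o(\delta(s))\le E(s)-E(s+T_o).
\end{equation}

\step{Asymptotic stability}
Fix $t\ge0$ and let $k:=\lfloor t/T_o\rfloor$. For $0\le s\le t$, the two bounds give
\[
\alpha_o(\delta(t))\le E(t)\le E(s)\le\ha(\delta(s)).
\]
Applying $\alpha_o\circ\ha^{-1}$ to both ends and using~\eqref{eq:low}, we get
$\psi(\delta(t))\le E(s)-E(s+T_o)$. The sum over $s=0,T_o,\dots,kT_o$ telescopes:
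\[
(k+1)\,\psi(\delta(t))\le E(0)\le\ha(\delta(0)).
\]
Since $k+1\ge\max\{1,t/T_o\}\ge(1+t/T_o)/2$, this proves~\eqref{eq:KL}, whose
right-hand side is a $\KL$ function of $(\delta(0),t)$.

\step{Exponential stability}
In the quadratic case $\alpha_o=\mu\ha$, so~\eqref{eq:up} and~\eqref{eq:low} give
$E(s+T_o)\le(1-\mu)E(s)\le e^{-\mu}E(s)$. Therefore
\[
\sigma_o\delta(t)^2\le E(t)\le E(kT_o)\le e^{-\mu k}E(0)
\le e^{-\mu k}\eta^2\sigma_r\delta(0)^2,
\]
and~\eqref{eq:exp} follows from $k\ge t/T_o-1$.
\end{proof}

\begin{remark}
This argument takes the place of Theorems~2.7 and~5.4, Lemmas~5.5--5.8,
Proposition~5.10 and Lemma~A.3 of~\cite{W}, and of the proof that assembles them.
There are two reasons for the saving. First, $E$ belongs to one pair of
trajectories and is monotone by definition, whereas a storage function must be
shown to exist and to satisfy an inequality for all pairs of inputs. Second, every
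window is compared with the final distance $\delta(t)$. All windows then receive
the same lower bound, and there is no nonlinear recursion to solve.
\end{remark}

\begin{remark}
The converse stated in~\cite[Theorem~5.11]{W} is not reproved here, because it
needs a further hypothesis. Take $\dot x=-\kappa(x)+u$, $y=x$ on $\R$, with the
smooth and globally Lipschitz function $\kappa(x)=x-\arctan x$. As $\kappa'$ is even
and increases with $|x|$, two trajectories with a common input satisfy
$\dot\delta\le-2\kappa(\delta/2)$. Comparison with $\dot z=-\kappa(z)$ gives
incremental asymptotic stability with respect to $\Lde$. However, the constant
input $\kappa(\varepsilon)$ drives $y$ from $0$ towards $\varepsilon$. Applying it on
longer and longer intervals, a finite $\Ld$-gain $\gamma$ would force
$\varepsilon\le\gamma\kappa(\varepsilon)\le\gamma\varepsilon^3/3$ for every
$\varepsilon>0$, which is impossible.
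\end{remark}

\section{Incremental criteria for piecewise-affine systems}
\label{se:pwa}

\subsection{Preliminaries}

Let $X\subseteq\R^n$ contain the origin and be partitioned into finitely many
closed polyhedral cells $X_i=\{x\in X\mid G_ix+g_i\ge0\}$, the inequality being
componentwise. Consider
\begin{equation}\label{eq:pwa}
\dot x=A_ix+a_i+B_iu,\qquad y=C_ix+c_i+Du\qquad\text{for }x\in X_i,
\end{equation}
where $a_i=0$ and $c_i=0$ whenever $0\in X_i$. The right-hand sides may be
discontinuous. Trajectories are understood in the sense of Carath\'eodory:
$u\in\Lde$, $y$ is measurable, $x:\R_+\to X$ is locally absolutely continuous, and
for almost every $t$, \eqref{eq:pwa} holds for some $i$ with $x(t)\in X_i$. This
includes the trajectories of~\cite{W}, which switch finitely often on bounded
intervals. As in~\cite{W}, motions that slide along a boundary with a velocity
belonging to none of the adjacent cells are not considered.

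For pairs of states and inputs, put $\ol x=\col(x,\tx,1)$, $\ol u=\col(u,\tu)$ and
$X_{ij}=X_i\times X_j\times\{1\}$. Where two distinct cells $X_{ij}$ and $X_{kl}$
meet, their intersection lies in a hyperplane $\ol E_{ijkl}\ol x=0$. Define
\begin{gather*}
\ol A_{ij}=\begin{bmatrix}A_i&0&a_i\\0&A_j&a_j\\0&0&0\end{bmatrix},\qquad
\ol B_{ij}=\begin{bmatrix}B_i&0\\0&B_j\\0&0\end{bmatrix},\qquad
\ol G_{ij}=\begin{bmatrix}G_i&0&g_i\\0&G_j&g_j\end{bmatrix},\\
\ol C_{ij}=\begin{bmatrix}C_i&-C_j&c_i-c_j\end{bmatrix},\qquad
\ol D=\begin{bmatrix}D&-D\end{bmatrix},\qquad
\ol I_p=\begin{bmatrix}I_p&-I_p\\-I_p&I_p\end{bmatrix},
\end{gather*}
and $\ol J_n=K^TK$, where $K=\begin{bmatrix}I_n&-I_n&0\end{bmatrix}$ maps $\ol x$ to
$x-\tx$.

The unknowns are symmetric matrices $P_i$ and $\ol P_{ij}$ ($i\ne j$), symmetric
matrices $U_{ij},R_{ij},W_{ij}$ with nonnegative entries, vectors $L_{ijkl}$, and
scalars $\eta,\sigma_1,\sigma_2,\sigma_3\ge0$. Set $\ol P_{ii}=K^TP_iK$ and
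\[
M_i=A_i^TP_i+P_iA_i+\sigma_3I_n,\qquad
\ol M_{ij}=\ol A_{ij}^T\ol P_{ij}+\ol P_{ij}\ol A_{ij}+\sigma_3\ol J_n
+\ol G_{ij}^TW_{ij}\ol G_{ij}.
\]
The conditions of~\cite{W} are listed below. The first concerns all pairs of
distinct cells that meet, and the others all $i$ and all $j\ne i$.
\begin{gather}
\ol P_{ij}=\ol P_{kl}+L_{ijkl}\ol E_{ijkl}+\ol E_{ijkl}^TL_{ijkl}^T,
\label{eq:C}\\
P_i\succeq\sigma_1I_n,\qquad
\ol P_{ij}\succeq\sigma_1\ol J_n+\ol G_{ij}^TU_{ij}\ol G_{ij},
\label{eq:L}\\
P_i\preceq\sigma_2I_n,\qquad
\ol P_{ij}\preceq\sigma_2\ol J_n-\ol G_{ij}^TR_{ij}\ol G_{ij},
\label{eq:U}\\
\begin{bmatrix}M_i+C_i^TC_i&P_iB_i+C_i^TD\\ \bullet&D^TD-\eta^2I_p\end{bmatrix}
\preceq0,\qquad
\begin{bmatrix}\ol M_{ij}+\ol C_{ij}^T\ol C_{ij}&
\ol P_{ij}\ol B_{ij}+\ol C_{ij}^T\ol D\\
\bullet&\ol D^T\ol D-\eta^2\ol I_p\end{bmatrix}\preceq0,
\label{eq:D}\\
M_i\preceq0,\qquad\ol M_{ij}\preceq0,\qquad\ol P_{ij}\col(B_i,B_j,0)=0.
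\label{eq:D0}
\end{gather}

\subsection{One proof for the three criteria}

\begin{theorem}\label{th:pwa}
Assume~\eqref{eq:C} and~\eqref{eq:L}, and let $S(x,\tx):=\ol x^T\ol P_{ij}\ol x$ for
$\ol x\in X_{ij}$. Then $S$ is continuous and nonnegative, and $S(x,x)=0$. Along two
Carath\'eodory trajectories of~\eqref{eq:pwa}, write $V(t):=S(x(t),\tx(t))$.
\begin{enumerate}[(i)]
\item If~\eqref{eq:D} holds, then $S$ is a storage function, in the sense that
\begin{equation}\label{eq:diss}
V(t)-V(s)\le\int_s^t\big(\eta^2\norm{u-\tu}^2-\norm{y-\ty}^2\big)\,d\tau
\qquad\text{for }0\le s\le t.
\end{equation}
The system is $\Ld$-gain stable and has incremental $\Ld$-gain at most $\eta$ from
every state.
\item Let $\sigma_1,\sigma_2,\sigma_3>0$, and assume~\eqref{eq:U} together with
either~\eqref{eq:D} or~\eqref{eq:D0}. Then $S$ is an incremental Lyapunov function:
$\sigma_1\norm{x-\tx}^2\le S(x,\tx)\le\sigma_2\norm{x-\tx}^2$, and
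$V(t)-V(0)\le-\sigma_3\int_0^t\delta^2\,d\tau$ for every common input in $\Lde$. For
such inputs,
\[
\delta(t)\le\sqrt{\sigma_2/\sigma_1}\;e^{-\sigma_3t/(2\sigma_2)}\,\delta(0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:C}, the quadratic pieces agree where the finitely many closed cells
meet, so $S$ is well defined and continuous. It vanishes on the diagonal by the
choice of $\ol P_{ii}$. On $X_{ij}$ we have $\ol G_{ij}\ol x\ge0$, so the quadratic
forms containing $U_{ij},R_{ij},W_{ij}$ are nonnegative there. Thus~\eqref{eq:L}
gives $S\ge\sigma_1\norm{x-\tx}^2$, and~\eqref{eq:U}, when assumed, gives
$S\le\sigma_2\norm{x-\tx}^2$.

\step{Differentiation}
Each $V_{ij}(t):=\ol x(t)^T\ol P_{ij}\ol x(t)$ is locally absolutely continuous. As
$V$ is continuous, the intervals $V_{ij}([s,t])$ cover the interval between $V(s)$
and $V(t)$. Comparing lengths gives
$|V(t)-V(s)|\le\sum_{i,j}\int_s^t|\dot V_{ij}|\,d\tau$, so $V$ is locally absolutely
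continuous too. A zero of $V-V_{ij}$ at which the derivative exists and is nonzero
is an isolated zero, and there are only countably many of those. Hence, for almost
every $t$, $\dot V(t)=\dot V_{ij}(t)$ whenever $\ol x(t)\in X_{ij}$. Taking for $i,j$
the indices with which $x,\tx$ satisfy~\eqref{eq:pwa} at time $t$, we obtain almost
everywhere
\begin{equation}\label{eq:master}
\dot V+\sigma_3\delta^2\le
\begin{cases}
(x-\tx)^TM_i(x-\tx)+2(x-\tx)^TP_iB_i(u-\tu)&\text{if }i=j,\\[2pt]
\ol x^T\ol M_{ij}\ol x+2\,\ol x^T\ol P_{ij}\ol B_{ij}\ol u&\text{if }i\ne j.
\end{cases}
\end{equation}

\step{Gain}
In these two cases, $y-\ty$ equals $C_i(x-\tx)+D(u-\tu)$ and
$\ol C_{ij}\ol x+\ol D\ol u$ respectively. Condition~\eqref{eq:D} therefore says that
the right-hand side of~\eqref{eq:master} is at most
$\eta^2\norm{u-\tu}^2-\norm{y-\ty}^2$, and integration gives~\eqref{eq:diss}. For
equal initial states, $V(0)=0\le V(t)$, so letting $t\to\infty$
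yields~\eqref{eq:gain}. Comparison with the zero trajectory gives $\Ld$-gain
stability.

\step{Exponential decay}
If $u=\tu$, the right-hand side of~\eqref{eq:master} is nonpositive. This was just
shown under~\eqref{eq:D}, and under~\eqref{eq:D0} it follows from
$\ol B_{ij}\ol u=\col(B_i,B_j,0)u$. Thus
$\dot V\le-\sigma_3\delta^2\le-(\sigma_3/\sigma_2)V$. Integration gives both the
integral inequality in (ii) and $V(t)\le e^{-\sigma_3t/\sigma_2}V(0)$, and the bounds
on $S$ finish the proof.
\end{proof}

\begin{remark}
Theorem~3.3 of~\cite{W} is part (i) with $\sigma_1=\sigma_3=0$, Theorem~3.5 is part
(ii) with~\eqref{eq:D0}, and Theorem~3.8 is contained in both parts
with~\eqref{eq:D}. The use of the multipliers is unchanged from~\cite{JR,W}.
Differentiating a continuous patchwork of functions through one of its pieces is a
standard device of nonsmooth analysis, see e.g.~\cite{Scholtes,DR}. Here it removes
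the list of switching times, and with it the assumption that they do not
accumulate. The change of input variables used for~\cite[Theorem~3.8]{W} is not
needed either.
\end{remark}

\section{Concluding remarks}

For uniformly observable and uniformly reachable systems, the passage from
incremental $\Ld$-gain to incremental asymptotic stability reduces to the two
scalar inequalities~\eqref{eq:up} and~\eqref{eq:low}. The proof also shows how
little of the hypotheses is used. The gain bound is applied only to inputs that
coincide after a finite time, and the reaching time $T_r$ may depend on the pair of
states. The regularity of $f$ and $h$ serves only to make the trajectories and
outputs well defined.

\begin{thebibliography}{99}

\bibitem{Angeli}
D.~Angeli. A Lyapunov approach to incremental stability properties.
\emph{IEEE Transactions on Automatic Control}, 47(3):410--421, 2002.

\bibitem{Datko}
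R.~Datko. Extending a theorem of A.~M.~Liapunov to Hilbert space.
\emph{Journal of Mathematical Analysis and Applications}, 32:610--616, 1970.

\bibitem{DR}
M.~Della~Rossa, R.~Goebel, A.~Tanwani, and L.~Zaccarian. Piecewise structure of
Lyapunov functions and densely checked decrease conditions for hybrid systems.
arXiv:2012.01097, 2020.

\bibitem{Doban}
A.~I.~Doban and M.~Lazar. Computation of Lyapunov functions for nonlinear
differential equations via a Massera-type construction. arXiv:1603.03287, 2016.

\bibitem{Fromion97}
V.~Fromion. Some results on the behavior of Lipschitz continuous systems.
In \emph{Proceedings of the European Control Conference}, pages 2011--2016, 1997.

\bibitem{FMN}
V.~Fromion, S.~Monaco, and D.~Normand-Cyrot. Asymptotic properties of incrementally
stable systems. \emph{IEEE Transactions on Automatic Control}, 41:721--723, 1996.

\bibitem{HillMoylan}
D.~J.~Hill and P.~J.~Moylan. Connections between finite-gain and asymptotic
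stability. \emph{IEEE Transactions on Automatic Control}, 25(5):931--936, 1980.

\bibitem{JR}
M.~Johansson and A.~Rantzer. Computation of piecewise quadratic Lyapunov functions
for hybrid systems. \emph{IEEE Transactions on Automatic Control},
43(4):555--559, 1998.

\bibitem{Kellett}
C.~M.~Kellett. A compendium of comparison function results.
\emph{Mathematics of Control, Signals, and Systems}, 26(3):339--374, 2014.

\bibitem{RS}
B.~G.~Romanchuk and M.~C.~Smith. Incremental gain analysis of piecewise linear
systems and application to the antiwindup problem. \emph{Automatica},
35(7):1275--1283, 1999.

\bibitem{Scholtes}
S.~Scholtes. \emph{Introduction to Piecewise Differentiable Equations}.
Springer, 2012.

\bibitem{TPL}
A.~Teel, E.~Panteley, and A.~Lor\'ia. Integral characterizations of uniform
asymptotic and exponential stability with applications.
\emph{Mathematics of Control, Signals, and Systems}, 15:177--201, 2002.

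\bibitem{Vidyasagar}
M.~Vidyasagar. \emph{Nonlinear Systems Analysis}. Prentice Hall, second edition,
1993.

\bibitem{W19}
S.~Waitman, P.~Massioni, L.~Bako, and G.~Scorletti. Incremental $\Ld$-gain stability
of piecewise-affine systems with piecewise-polynomial storage functions.
\emph{Automatica}, 107:224--230, 2019.

\bibitem{W}
S.~Waitman, P.~Massioni, L.~Bako, G.~Scorletti, and V.~Fromion. Incremental analysis
of nonlinear systems with efficient methods for piecewise-affine systems.
arXiv:1611.08322, 2016.

\bibitem{Willems71}
J.~C.~Willems. The generation of Lyapunov functions for input-output stable systems.
\emph{SIAM Journal on Control}, 9(1):105--134, 1971.

\bibitem{Willems72}
J.~C.~Willems. Dissipative dynamical systems part I: General theory.
\emph{Archive for Rational Mechanics and Analysis}, 45(5):321--351, 1972.

\bibitem{Zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems,
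part~I. \emph{IEEE Transactions on Automatic Control}, 11(2):228--238, 1966.

\end{thebibliography}

\end{document}
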